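# Ruling Out Faithful DAGs by Pairwise Independence Tests, With and Without Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern of pairwise marginal independencies on $n$ variables need not be explainable by a directed acyclic graph (DAG) on those variables. Known recognition algorithms read the whole pattern. We ask how many adaptively chosen pairs must be tested to separate explainable patterns from those that differ from every explainable one in a fixed small fraction of all pairs. If all answers are correct, then $O(n)$ tests suffice and $\Omega(n/\log n)$ are necessary. Our main result is that this saving disappears under worst-case errors. For every $\gamma>0$ there are $c>0$ and a distribution on DAGs whose patterns, after at most $n^{2-c}$ answers are altered, cannot be distinguished from fair coin flips by $n^{2-\gamma}$ adaptive tests.

## 1 INTRODUCTION

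Many structure learning algorithms assume that some DAG on the observed variables is faithful to the data. Pairwise marginal independence tests can already refute this assumption. Join two variables whenever they are dependent. Then a DAG entailing exactly these dependencies exists iff every edge lies in a clique that is the closed neighborhood of some node (McMorris and Zaslavsky, 1982; Pearl and Wermuth, 1994). Textor, Idelberger and Liśkiewicz (2015) call such graphs *simple marginal independence graphs* (SMIGs) and characterize their faithful DAGs. They also propose checking for a SMIG before any conditional independence test is run, for instance with the algorithm of Skowrońska and Sysło (1984).

This check takes the outcomes of all $\binom n2$ tests as input. We study how far that number can be reduced if we only need to detect gross violations, meaning graphs that differ from every SMIG in more than $\varepsilon n^2$ pairs. The answer depends on whether the outcomes can be trusted (Table 1).

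| Graphs that must be accepted | Tests needed | Tests sufficient |
|---|---|---|
| SMIGs, always | $\Omega(n)$ | $O(n)$ |
| SMIGs, with probability $2/3$ | $\Omega(n/\log n)$ | $O(n)$ |
| SMIGs with up to $\varepsilon' n^2$ altered pairs, with probability $2/3$ | $n^{2-o(1)}$ | $\binom n2$ |

*Table 1: Numbers of adaptive pairwise tests, for fixed and sufficiently small $0<\varepsilon'<\varepsilon$.*

Later work on SMIGs concerns their equivalence classes and their use in learning (Markham et al., 2022; Deligeorgaki et al., 2023; Bleile et al., 2026). Bounds on numbers of tests, such as those of Franquesa Monés et al. (2026), concern learning a DAG that is assumed to exist. We know of no earlier subquadratic algorithm or nontrivial lower bound for our problem.

The problem belongs to graph property testing (Goldreich et al., 1998), and its last variant to tolerant testing (Parnas et al., 2006). The general theorems of that area do not settle it. Hereditary properties need only a constant number of queries (Alon and Shapira, 2008), and constant-query graph testers can be made tolerant (Fischer and Newman, 2007), but the class of SMIGs is not hereditary. The closest tester we know is for Boolean rank $d$ and uses $\tilde O(d^4)$ queries (Parnas et al., 2021), whereas the corresponding parameter here can be linear in $n$. Fischer and Fortnow (2006) separated tolerant from ordinary testing using specially built properties. SMIGs turn out to give a nearly quadratic separation for a classical graph class.

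We first treat correct answers (Section 3). We then construct DAGs that imitate coin flips up to few errors (Section 4), and prove that adaptive algorithms cannot detect the imitation (Section 5).

## 2 PRELIMINARIES

Graphs are undirected and have a node set $V$ of size $n$. We write $N(v)$ for the neighborhood of $v$ and put $Bd(v)=N(v)\cup\{v\}$. The *marginal independence graph* of a DAG joins two nodes iff they have a common ancestor, where each node is its own ancestor. A *SMIG* is the marginal independence graph of a DAG on the same nodes. A *source* is a node without parents. We use the following form of the known characterization.

**Lemma 2.1.** *Let $\mathcal U$ be the marginal independence graph of a DAG with source set $S$. Then $S$ is independent in $\mathcal U$, and two distinct nodes are adjacent iff both lie in $Bd(w)$ for some $w\in S$.*

*Proof.* For a source $w$, the set $Bd(w)$ consists of the descendants of $w$. Two nodes with a common ancestor also have one that is a source. ∎

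**Definition 2.2.** Let $\operatorname{dist}(\mathcal U)$ be the least number of pairs whose adjacency must be changed to turn $\mathcal U$ into a SMIG. A *test* reveals whether a chosen pair is adjacent. An *$\varepsilon$-tester* is a randomized adaptive algorithm that accepts every SMIG and rejects every $\mathcal U$ with $\operatorname{dist}(\mathcal U)>\varepsilon n^2$, each with probability at least $2/3$. It is *one-sided* if it never rejects a SMIG.

Let $G(n,1/2)$ be the uniformly random graph. "With high probability" means with probability $1-o(1)$.

**Lemma 2.3.** *With high probability, $\operatorname{dist}(G(n,1/2))>n^2/20$.*

*Proof.* By Lemma 2.1, a SMIG is determined by $S$ and the edges between $S$ and $V\setminus S$. So there are at most $2^{n+n^2/4}$ SMIGs. The binary entropy of $1/10$ is below $0.47$, so for large $n$ at most $2^{0.235n^2}$ graphs lie within distance $n^2/20$ of each. The product is $o(2^{\binom n2})$. ∎

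## 3 TESTING WITH CORRECT ANSWERS

### 3.1 A Linear Number of Tests Suffices

Call a node $w$ a *candidate* for an edge $e$ if $e\subseteq Bd(w)$. A *witness against* $w$ is an unordered pair of distinct nonadjacent nodes in $N(w)$. Let $\nu(w)$ be the number of such witnesses. By Lemma 2.1, every edge of a SMIG has a candidate with $\nu(w)=0$.

To refute a graph, we therefore look for an edge and a witness against each of its candidates. With random sampling, the expected cost is proportional to $n^2\sigma(e)$, where

$$\sigma(e)=\sum_{w\text{ candidate for }e}\frac1{\nu(w)}\qquad(1/0=\infty).$$

An edge can have many candidates, and a candidate can have few witnesses. Nevertheless, a graph that is far from all SMIGs always has many cheap edges.

**Lemma 3.1.** *Let $0<\varepsilon<1$ and $K=(6/\varepsilon)\ln(2/\varepsilon)$. If $\operatorname{dist}(\mathcal U)>\varepsilon n^2$, then more than $\varepsilon n^2/4$ edges have $\sigma(e)<K/n$.*

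*Proof.* Suppose that at most $\varepsilon n^2/4$ edges do. Put $\theta=\varepsilon/6$. Form a set $S_0$ by including each node $w$ independently with probability $\min\{1,\theta n/\nu(w)\}$. Then

$$\mathbb E\sum_{w\in S_0}\nu(w)\le\theta n^2 .$$

An edge with $\sigma(e)\ge K/n$ has no candidate in $S_0$ with probability at most $e^{-\theta K}=\varepsilon/2$. Hence the expected total number of edges without a candidate in $S_0$ is at most $\varepsilon n^2/2$.

Let $S\subseteq S_0$ contain one node for each distinct set $Bd(w)$ with $w\in S_0$. Consider the DAG with edges $w\to v$ for $w\in S$ and $v\in N(w)\setminus S$. We compare its marginal independence graph with $\mathcal U$.

- On pairs with exactly one node in $S$, the graphs agree.
- Among pairs outside $S$, only edges without a candidate in $S_0$ are lost, and at most $\sum_{w\in S}\nu(w)$ edges are gained.
- All edges $w-w'$ inside $S$ are lost. For such an edge $Bd(w)\ne Bd(w')$, say $x\in Bd(w)\setminus Bd(w')$. Then $w'-w-x$ is an induced path with its center in $S$. There are $\sum_{w\in S}\nu(w)$ such paths, and each has two edges. So at most $2\sum_{w\in S}\nu(w)$ edges are lost here.

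The expected number of differences is at most $\varepsilon n^2/2+3\theta n^2=\varepsilon n^2$, a contradiction. ∎

```
repeat ⌈8/ε⌉ times:
    draw (u,v) uniformly from V × V
    if u − v is an edge:
        find its candidates by testing u and v against all nodes
        for each candidate w in turn, using at most ⌈Kn⌉ draws in total:
            draw pairs from V × V until one is a witness against w
        if every candidate received a witness: reject
accept
```

*Figure 1: The tester.*

**Theorem 3.2.** *The algorithm in Figure 1 is a one-sided $\varepsilon$-tester and uses $O(n\varepsilon^{-2}\log(2/\varepsilon))$ tests.*

*Proof.* Each draw costs at most three tests, which gives the bound. By Lemma 2.1, no SMIG is rejected.

Let $\operatorname{dist}(\mathcal U)>\varepsilon n^2$. By Lemma 3.1, a round selects an edge with $\sigma(e)<K/n$ with probability at least $\varepsilon/2$. The expected number of draws needed for all its candidates is then $n^2\sigma(e)/2<Kn/2$. By Markov's inequality, the budget suffices with probability at least $1/2$. So the algorithm accepts with probability at most $(1-\varepsilon/4)^{8/\varepsilon}<1/3$. ∎

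### 3.2 Lower Bounds

For one-sided testers, the construction with one extra parent per edge (Textor et al., 2015, Section 3.3) shows that linear growth is optimal.

**Proposition 3.3.** *For $\varepsilon\le1/20$ and large $n$, every one-sided $\varepsilon$-tester needs more than $n/3$ tests.*

*Proof.* After $q\le n/3$ tests, at least $q$ nodes are untouched. Give the endpoints of each discovered edge their own untouched common parent. The resulting SMIG agrees with all answers, so the tester can never reject. By Lemma 2.3, some graphs must be rejected. ∎

For general testers we use the difficulty of detecting unseen values in a sample (Valiant and Valiant, 2011). The *$\delta$-thinning* of a random integer $J\ge0$ is the law of $\operatorname{Bin}(J,\delta)$. The next proof follows the analytic method of Polyanskiy et al. (2017).

**Lemma 3.4.** *There are distributions $\mu_0,\mu_1$ on the nonnegative integers, with equal means and finite variances, such that $\mu_0(0)>0=\mu_1(0)$ and their $\delta$-thinnings have total variation distance $O(e^{-1/(2\delta)})$ for $0<\delta\le1$.*

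*Proof.* Let $\psi(u)=u^8e^{-1/u}$ and $h_\delta(z)=\psi(\delta(1-z))$ for $|z|<1$. The first four derivatives of $\psi$ are polynomials times $e^{-1/u}$, and $\operatorname{Re}\frac1{1-z}>\frac12$. So $h_\delta$ and its first four derivatives are $O(e^{-1/(2\delta)})$ on the disk. By Cauchy's estimate, the $j$-th Taylor coefficient of $h_\delta$ is $O((j+1)^{-4}e^{-1/(2\delta)})$.

Write $h_1(z)=\sum_j a_jz^j$. Then $a_0>0$, and letting $z\to1$ gives $\sum a_j=\sum ja_j=0$. Let $\mu_0$ and $\mu_1$ be the normalized positive and negative parts of $(a_j)$. Thinning substitutes $1-\delta+\delta z$ for $z$ in a generating function, which turns $h_1$ into $h_\delta$. The remaining claims follow from the coefficient bound. ∎

**Theorem 3.5.** *There is $\varepsilon_0>0$ such that every $\varepsilon_0$-tester needs $\Omega(n/\log n)$ tests.*

*Proof.* Let $M$ be the common mean in Lemma 3.4 and let $m=\lfloor n/(2M+4)\rfloor$. For $i\in\{0,1\}$ we build a random graph $\mathcal U_i$.

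Take disjoint cliques $X$ and $Z$ of size $m$, and join each pair in $X\times Z$ independently with probability $1/2$. Add one node with neighborhood $X$ and one with neighborhood $Z$. The remaining nodes form a set $W$ with $|W|\ge2Mm$. Draw independent $J_x\sim\mu_i$ for $x\in X$. With high probability $\sum J_x\le 3Mm/2$, and we ignore the other case. Choose $\varphi:W\to X\cup\{\bot\}$ uniformly subject to $|\varphi^{-1}(x)|=J_x$. If $\varphi(w)=x$, join $w$ to $x$ and to the neighbors of $x$ in $Z$. If $\varphi(w)=\bot$, leave $w$ isolated.

*The graph $\mathcal U_1$ is a SMIG.* Make every node outside $X\cup Z$ a parent of its neighbors. Since all $J_x\ge1$, this DAG has marginal independence graph $\mathcal U_1$.

*The graph $\mathcal U_0$ is far from all SMIGs.* With high probability, $X_0=\{x:J_x=0\}$ has size $\Omega(n)$. Condition on everything except the $\Omega(n^2)$ fair bits on $X_0\times Z$. This fixes the neighborhoods of all nodes outside $X\cup Z$.

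Suppose that a SMIG $\mathcal U'$ with source set $S$ is within distance $\varepsilon n^2$ of $\mathcal U_0$. As $S$ is independent in $\mathcal U'$, it has $O(\sqrt\varepsilon n+1)$ nodes in $X\cup Z$. By Lemma 2.1, we can recover $\mathcal U'$, and then $\mathcal U_0$, from $S$, the set of changed pairs, and the $\mathcal U'$-neighborhoods of the nodes in $S\cap(X\cup Z)$. These data take $O(\sqrt\varepsilon n^2+n)$ bits. For a small constant $\varepsilon=\varepsilon_0$, only an $o(1)$ fraction of the outcomes has so short a description.

*The two graphs look alike.* Reveal all pairs in $X\times Z$ for free. Then $q$ tests can be answered from at most $2q$ values of $\varphi$. By symmetry, these values are draws without replacement from the multiset of all values.

Put $\delta=1/(4\ln n)$ and retain each element of this multiset independently with probability $\delta$. If $q\le\delta|W|/4$, then with high probability enough elements remain to simulate the draws. It thus suffices to compare the retained multisets for $i=0$ and $i=1$.

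The multiplicities of the values $x\in X$ are independent thinnings, so their joint laws have distance $O(mn^{-2})$. Given these and the $J_x$, the multiplicity of $\bot$ is $\operatorname{Bin}(a,\delta)$, where $a=|W|-\sum J_x=\Theta(n)$. Increasing $a$ by one changes this law by $\delta$ times its largest point mass, which is $O(\sqrt{\delta/n})$. Moreover, $a$ differs from the constant $\lfloor|W|-Mm\rfloor$ by $O(\sqrt n)$ in expectation. Replacing $a$ by this constant therefore changes each joint law by $O(\sqrt\delta)+o(1)$. Hence the two acceptance probabilities differ by $o(1)$. ∎

## 4 TESTING WITH ERRORS

Now suppose that some pairs are answered incorrectly. These pairs are fixed before testing starts and may depend on the DAG. Our main result is the following.

**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $n$, there is a random graph $\mathcal U$ on $n$ nodes with the following properties.*

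1. *Always $\operatorname{dist}(\mathcal U)\le n^{2-c}$.*
2. *For every adaptive algorithm making at most $n^{2-\gamma}$ tests, the probabilities of accepting $\mathcal U$ and $G(n,1/2)$ differ by at most $n^{-c}$.*

Together with Lemma 2.3, this gives the last row of Table 1.

**Corollary 4.2.** *Fix $0<\varepsilon'<\varepsilon\le1/20$. Distinguishing $\operatorname{dist}(\mathcal U)\le\varepsilon'n^2$ from $\operatorname{dist}(\mathcal U)>\varepsilon n^2$ with success probability $2/3$ requires $n^{2-o(1)}$ tests.*

### 4.1 Nested Sign Matrices

Fix integers $b,\lambda\ge2$ and let $s_j=\lambda b^j$.

**Definition 4.3.** The distribution $\mathcal D_j$ on $s_j\times s_j$ matrices with entries $\pm1$ is defined recursively.

- Under $\mathcal D_0$, we have $A(x,z)=\alpha_x\beta_z$ for independent fair signs $\alpha_x,\beta_z$.
- Under $\mathcal D_{j+1}$, the rows and the columns are independently and uniformly partitioned into $b$ labeled classes of size $s_j$. The $b^2$ resulting *blocks* are filled with independent samples from $\mathcal D_j$.

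Blocks of side $s_j$ have *level* $j$. Blocks of level $0$ are called *tiles*.

Each block is partitioned afresh, and the whole construction is invariant under permutations of rows and of columns. We prove the next proposition in Section 5.

**Proposition 4.4.** *For every integer $\ell\ge9$ there is $\kappa\in(0,1/2)$ with the following property. If $\lambda=\lceil b^\kappa\rceil$ and $b\to\infty$, then every adaptive algorithm reading at most $s_\ell^2/b^{17}$ entries accepts $\mathcal D_\ell$ and the uniform distribution with probabilities differing by $O(b^{-3})$.*

### 4.2 Covering by Few Rectangles

A *rectangle* is a product of a set of rows and a set of columns. A single common parent can explain all dependencies in a rectangle. There are far too many tiles to give each its own parent, so we let one parent serve many tiles. The unwanted dependencies that this creates will all fall into one small set of pairs.

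The tool is the following construction of Alon, Moitra and Sudakov (2012). We include a proof of the bipartite form we need.

**Lemma 4.5.** *For every $\xi>0$ there are an integer $Q$ and $c'>0$ such that the following holds for all $b=Q^m$. One can declare at most $2b^{2-c'}$ pairs in $[b]\times[b]$ bad, and partition the other, good pairs into at most $b^{1+\xi}$ matchings, so that $(x,z')$ is bad whenever $(x,z)$ and $(x',z')$ are distinct members of one matching.*

*Proof.* Identify $[b]$ with $[Q]^m\subseteq\mathbb Z^m$, and let $\mu$ be the mean of $|x-z|^2$ over all pairs. Call a pair good if $|x-z|^2$ is within $m$ of $\mu$. By Hoeffding's inequality, the fraction of bad pairs is at most $2e^{-2m/Q^4}$, which has the form $2b^{-c'}$.

The number of integer vectors of squared length at most $2m$ is at most $e^{2m}(\sum_{t\in\mathbb Z}e^{-t^2})^m\le14^m$. So we can greedily color $[Q]^m$ with $14^m$ colors such that distinct points of equal color have squared distance greater than $2m$. Group the good pairs by $x+z$ and the color of $x$. There are at most $28^mb$ groups, and $28^m\le b^\xi$ for large $Q$.

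Distinct pairs $(x,z),(x',z')$ of one group have equal sums, so $x\ne x'$ and $z\ne z'$. The parallelogram law gives

$$|x-z'|^2+|x-x'|^2=\tfrac12\left(|x-z|^2+|x'-z'|^2\right)\le\mu+m .$$

Hence $|x-z'|^2<\mu-m$, and $(x,z')$ is bad. ∎

**Lemma 4.6.** *Let $b,\xi,c'$ be as in Lemma 4.5. For every outcome $A$ of $\mathcal D_\ell$ there are at most $2b^{(1+\xi)\ell}$ rectangles whose union agrees with $\{(x,z):A(x,z)=1\}$ on all but a fraction $2\ell b^{-c'}$ of the entries.*

*Proof.* Each entry determines $\ell$ successive pairs of class labels, which lead to its tile. Call the entry *regular* if all these pairs are good. Since classes have equal sizes, the fraction of irregular entries is at most $2\ell b^{-c'}$.

Fix a sequence $M_1,\dots,M_\ell$ of matchings. We route a row $x$ downwards, starting in the whole matrix. At step $t$, let $i$ be the class of $x$ in the current block. If $M_t$ contains a pair $(i,j)$, then $x$ moves to the sub-block $(i,j)$. Otherwise it is dropped. Columns are routed symmetrically. For each sign $a$, take the rectangle formed by the rows and the columns that reach some tile and have sign $a$ there. This gives at most $2b^{(1+\xi)\ell}$ rectangles in total.

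Let $(x,z)$ be regular, and suppose that neither $x$ nor $z$ is dropped. If both are in the same block before step $t$, then their pair of classes $(i,j)$ is good, and $M_t$ covers both $i$ and $j$. Lemma 4.5 forces $(i,j)\in M_t$, so they move to the same sub-block. By induction, both reach the tile of $(x,z)$.

Conversely, the matchings that contain the class pairs of $(x,z)$ do route both to that tile. So a regular entry is covered iff $\alpha_x=\beta_z$ in its tile, that is, iff $A(x,z)=1$. ∎

### 4.3 From Matrices to DAGs

*Proof of Theorem 4.1.* Put $\ell=\lceil18/\gamma\rceil$. Take $\kappa$ and $\lambda$ from Proposition 4.4, and apply Lemma 4.5 with $\xi=\kappa/(2\ell)$. Let $b$ be the largest power of $Q$ with $s_\ell b^{\kappa/4}\le n$. Then $b=n^{\Theta(1)}$ and $p=\lfloor n/s_\ell\rfloor=\Theta(b^{\kappa/4})$.

Split $V$ into $p$ parts of size $s_\ell$ and a remainder. Between any two parts, place the edges given by the entries $+1$ of an independent sample from $\mathcal D_\ell$. Decide all other pairs by fair coins. This defines $\mathcal U$.

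Apply Lemma 4.6 to each matrix. The total number of rectangles is at most

$$p^2b^{\ell+\kappa/2}\le p^2s_\ell b^{-\kappa/2}=O(nb^{-\kappa/4}).$$

Choose a set $S\subseteq V$ with one node for each rectangle. Make the node of the rectangle $X\times Z$ a parent of all nodes in $(X\cup Z)\setminus S$. The marginal independence graph of this DAG can differ from $\mathcal U$ only on pairs that meet $S$ or the remainder, pairs inside a part, and the exceptional entries of Lemma 4.6. These number $O(n^2b^{-\kappa/4}+n^2b^{-c'})$, which proves (1) for small $c$.

For (2), note that $n\ge b^\ell$, so $n^{2-\gamma}\le n^2b^{-18}\le s_\ell^2/b^{17}$ for large $n$. Replace the matrices by uniform ones, one at a time. An algorithm can sample the other matrices itself, so by Proposition 4.4 each replacement changes the acceptance probability by $O(b^{-3})$. The total change is $O(p^2b^{-3})=O(b^{-2})$, and the final graph is $G(n,1/2)$. ∎

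## 5 NESTED MATRICES LOOK RANDOM

It remains to prove Proposition 4.4. An algorithm may read many cycles that lie inside tiles, and the signs on each such cycle multiply to $1$. We must show that it cannot tell which cycles these are. We prove, level by level, that the density of $\mathcal D_j$ acts on the algorithm like a polynomial of bounded degree. We also show that reading a sparse set of entries reveals little about such a polynomial.

Fix $\ell\ge9$ and define, in this order,

$$k=3\ell,\qquad r=15\ell^2+2\ell,\qquad v_0=16r+3\ell,$$
$$d_7=r^2+rv_0,\qquad d_{j+1}=kd_j,\qquad\kappa=1/d_\ell .$$

Put $\lambda=\lceil b^\kappa\rceil$, $\eta=b^{-3\ell}$ and $\tau=b^{-15\ell}$. Throughout, $b$ is large and implied constants depend only on $\ell$.

Expectations over matrices and the norm $\|\cdot\|_2$ refer to the uniform distribution. We view a set $H$ of entries as a bipartite graph on the rows and columns it meets. Write $\chi_H(A)=\prod_{e\in H}A(e)$ and $\hat f(H)=\mathbb E[f\chi_H]$. A function is *invariant* if permuting rows or columns does not change it.

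Let $P_j$ be the density of $\mathcal D_j$ relative to the uniform distribution. Call $H$ *even* if its intersection with each tile has only even degrees. Averaging over the signs in the tiles gives

$$\hat P_j(H)=\Pr[H\text{ is even}].\tag{1}$$

### 5.1 Admissible Sets

**Definition 5.1.** A set of entries of an $s_7\times s_7$ matrix is *$7$-admissible* if it does not contain $r$ entries in pairwise distinct rows and columns. For $j\ge7$, a set of entries of an $s_{j+1}\times s_{j+1}$ matrix is *$(j+1)$-admissible* if, with probability at least $1-\tau$ over the partition into $b^2$ blocks, its intersection with every block is $j$-admissible.

By induction, admissibility is preserved under taking subsets and under permuting rows or columns. A *cross* is the union of $r$ full rows and $r$ full columns.

**Lemma 5.2.** *(a) Every $7$-admissible set lies in a cross. (b) Every $j$-admissible set contains at most a fraction $\rho=2r/s_7=O(b^{-7})$ of all entries. (c) Every set $F$ of at most $s_\ell^2/b^{17}$ entries of an $s_\ell\times s_\ell$ matrix is $\ell$-admissible.*

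*Proof.* For (a), use the rows and columns of a maximal matching. Part (b) follows by induction, since some partition makes all intersections admissible.

For (c), partition recursively down to level $7$. Say that a set *fails* if its intersection with some level-$7$ block is not $7$-admissible. By induction, a set that is not $j$-admissible fails with probability at least $\tau^{j-7}$.

Each level-$7$ block has independent uniform sets of rows and columns, and $s_7\le b^8$. So $F$ fails with probability at most

$$b^{2\ell}|F|^r(s_7/s_\ell)^{2r}\le b^{2\ell-r}=\tau^\ell<\tau^{\ell-7}.\qquad∎$$

For a real function $f$ of $s_j\times s_j$ matrices, define the seminorm

$$[f]_j=\max_T|\mathbb E[fT]| .$$

Here $T$ ranges over the decision trees with outputs in $[-1,1]$ that read a $j$-admissible set on every path. Randomized algorithms are mixtures of decision trees. By Lemma 5.2(c), it therefore suffices to prove $[P_\ell-1]_\ell=O(b^{-3})$.

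Given a partition into level-$j$ blocks, call a tree *fair* if it always reads a $j$-admissible set in each block. The next lemma is a standard product argument for decision trees (Nisan et al., 1999; Shaltiel, 2003).

**Lemma 5.3.** *Let $T$ be fair with outputs in $[-1,1]$, and let each $g_B$ depend only on the block $B$. Then $|\mathbb E[T\prod_Bg_B]|\le\prod_B[g_B]_j$.*

*Proof.* Let $a$ be the answers obtained so far in $B$. Let $V_B(a)$ be the maximum of $|\mathbb E[g_BT'\mid a]|$ over all trees $T'$ with outputs in $[-1,1]$ that continue admissibly inside $B$. Then $V_B(a)\ge|\mathbb E[g_B\mid a]|$. Also, $V_B(a)$ is at least the average of $V_B$ over the two answers to any admissible next query.

Hence $\prod_BV_B$ is a supermartingale along $T$, starting at $\prod_B[g_B]_j$. The blocks are independent given all answers, so its final value bounds the absolute conditional expectation of $T\prod_Bg_B$. ∎

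### 5.2 Polynomials of Bounded Degree

Call $f$ *$j$-dominated* if it is invariant, has degree at most $d_j$, has no constant term, and satisfies $0\le\hat f(H)\le\hat P_j(H)$ for all $H$.

**Lemma 5.4.** *If $7\le j\le\ell$ and $f$ is $j$-dominated, then $\|f\|_2^2=O(b)$ and $[f]_j=O(b^{-3})$.*

*Proof.* Let $H\ne\emptyset$ have at most $d_j$ edges and $v$ vertices. If $H$ is even, then it splits into cycles that each lie in one tile. In particular $v\le d_j$. Fix one of the $O(1)$ decompositions of $H$ into cycles.

Link two rows, or two columns, if they share a cycle. Every vertex has a link, so the links contain a forest with at least $v/2$ edges. Assign to each forest edge a cycle through its ends.

Suppose that each cycle lies in a single block at some level. For this to persist at the next lower level, the ends of every forest edge must receive the same class in the block of its cycle. Root the forest and expose these classes edge by edge, moving away from the roots. At each edge, the child's class in that block is not yet exposed, and only $O(1)$ classes are. So the child receives the required class with conditional probability at most $2/b$. Over all $j$ levels, (1) gives $\hat P_j(H)=O(b^{-jv/2})$.

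There are $O(s_j^v)$ choices of $H$ with $v$ vertices. Therefore

$$\|f\|_2^2\le\sum_{v\le d_j}O(s_j^vb^{-jv})=O(\lambda^{d_j})=O(b).$$

For the second claim we use the argument of Schramm and Steif (2010). Let $g$ be the homogeneous part of $f$ of degree $i\ge1$, and let $T$ be a tree as in the definition of $[\cdot]_j$. Let $F$ be the set it reads, and let $g'$ be the polynomial obtained by substituting the answers into $g$. The degree-$i$ coefficients at sets disjoint from $F$ are unchanged. Averaging over the answers,

$$\|g\|_2^2=\mathbb E\|g'\|_2^2\ge\mathbb E\big[\widehat{g'}(\emptyset)^2\big]+\mathbb E\sum_{H\cap F=\emptyset}\hat g(H)^2 .$$

By Lemma 5.2(b), a randomly permuted copy of $H$ meets any fixed admissible $F$ with probability at most $i\rho$. As $g$ is invariant, the last sum is always at least $(1-i\rho)\|g\|_2^2$. Thus

$$|\mathbb E[gT]|\le\mathbb E\big|\widehat{g'}(\em␣\emptyset)\big|\le\sqrt{i\rho}\,\|g\|_2=O(b^{-3}).$$

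Summing over the $O(1)$ degrees finishes the proof. ∎

### 5.3 Induction over the Levels

**Lemma 5.5.** *There is a $7$-dominated $f_7$ with $[P_7-1-f_7]_7=O(\eta)$.*

*Proof.* Let $\mathcal E$ be the event that any two rows, and any two columns, meet at most $6^7b^{5/4}$ common tiles. Fix two columns. Each block meeting both puts them in the same class with probability at most $1/b$, independently of the other blocks. In that case $b$ sub-blocks meet both, and otherwise none does.

Suppose that at most $6^ib^{5/4}$ blocks meet both after $i$ rounds of partitioning. By the Chernoff bound, at most $6^{i+1}b^{5/4}$ do so after the next round, except with probability at most $2^{-b^{1/4}}$. Rows behave in the same way, and a union bound gives $\Pr[\mathcal E]\ge1-\eta$.

Let $P^*$ be $\Pr[\mathcal E]$ times the density of $\mathcal D_7$ conditioned on $\mathcal E$. Then $\mathbb E|P_7-P^*|\le\eta$ and

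$$\widehat{P^*}(H)=\Pr[\mathcal E\text{ holds and }H\text{ is even}].$$

Let $f_7$ consist of the terms of $P^*$ of degrees $1,\dots,d_7$, and let $h$ consist of the higher terms. Then $f_7$ is $7$-dominated and $[P_7-1-f_7]_7\le2\eta+[h]_7$.

Fix a cross $C$, and call its $r$ rows and $r$ columns *special*. Let $H\subseteq C$ have $v$ nonspecial vertices. If $H$ is even, then each nonspecial row of $H$ meets a tile that also meets two special columns. On $\mathcal E$, at most $r^26^7b^{5/4}\lambda\le b^2$ rows have this property. The same holds for columns. By symmetry under permutations of the nonspecial rows and columns,

$$\widehat{P^*}(H)\le\big(b^2/(s_7-r)\big)^v\le(2b^2/s_7)^v .$$

There are at most $2^{r^2}(2^{r+1}s_7)^v$ such sets $H$, and $|H|>d_7$ implies $v>v_0$. Since $s_7\ge b^7$,

$$\sum_{H\subseteq C}\hat h(H)^2\le2^{r^2}\sum_{v>v_0}\big(2^{r+3}b^4/s_7\big)^v=O(b^{-2v_0}).$$

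Now let $T$ read $7$-admissible sets. Assign each of its paths to a cross containing the entries read on it. This writes $T=\sum_CT_C$, where $|T_C|\le1$ and $T_C$ depends only on the entries in $C$. There are at most $s_7^{2r}\le b^{16r}$ crosses. By the Cauchy–Schwarz inequality, $|\mathbb E[hT]|=O(b^{16r-v_0})=O(\eta)$. ∎

**Lemma 5.6.** *For $7\le j\le\ell$ there is a $j$-dominated $f_j$ with $[P_j-1-f_j]_j=O(b^{2j}\eta)$.*

*Proof.* Lemma 5.5 gives the base case. Assume the claim for some $j<\ell$ and put $e_j=P_j-1-f_j$. Then $[e_j]_j=O(b^{-3})$, and $[f_j]_j=O(b^{-3})$ by Lemma 5.4.

For a partition $\Pi$ of an $s_{j+1}\times s_{j+1}$ matrix into blocks $B$, define

$$P_\Pi=\prod_BP_j(A_B),\qquad f_\Pi=\sum_{1\le|\mathcal B|\le k}\ \prod_{B\in\mathcal B}f_j(A_B),\qquad R_\Pi=P_\Pi-1-f_\Pi,$$

where $\mathcal B$ ranges over sets of blocks. We have $P_{j+1}=\mathbb E_\Pi P_\Pi$, and we put $f_{j+1}=\mathbb E_\Pi f_\Pi$. Coefficients multiply across blocks, so $0\le\hat f_\Pi\le\hat P_\Pi$. Hence $f_{j+1}$ is $(j+1)$-dominated.

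*Fair trees.* Expand $P_\Pi$ using $P_j=1+f_j+e_j$. Every product remaining in $R_\Pi$ has more than $k$ factors $f_j$ or at least one factor $e_j$. By Lemma 5.3, every fair tree $T'$ with outputs in $[-1,1]$ satisfies $|\mathbb E[R_\Pi T']|\le\Delta$, where

$$\Delta=\sum_{i>k}\big(b^2[f_j]_j\big)^i+b^2[e_j]_j\big(1+[f_j]_j+[e_j]_j\big)^{b^2}=O(b^{2j+2}\eta).$$

*General trees.* Let $T$ read $(j+1)$-admissible sets. Stop $T$ just before any query that would make its set in some block inadmissible, and let $I_\Pi$ be the indicator that this happens. Both $I_\Pi$ and $(1-I_\Pi)T$ are computed by fair trees.

Since $P_\Pi\ge0$, we have

$$|R_\Pi|\le P_\Pi+1+|f_\Pi|\le R_\Pi+2(1+|f_\Pi|).$$

Consequently,

$$|\mathbb E[R_\Pi T]|\le\Delta+\mathbb E\big[|R_\Pi|I_\Pi\big]\le2\Delta+2\,\mathbb E\big[(1+|f_\Pi|)I_\Pi\big].\tag{2}$$

On a uniform matrix, the set read by $T$ is independent of $\Pi$. So Definition 5.1 gives $\mathbb E_\Pi\mathbb E[I_\Pi]\le\tau$. The products in $f_\Pi$ are orthogonal, and $\|f_j\|_2^2=O(b)$, so $\|f_\Pi\|_2^2=O(b^{3k})=O(b^{9\ell})$. By the Cauchy–Schwarz inequality, the last term of (2) has average

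$$O\big(\sqrt{b^{9\ell}\tau}\big)=O(\eta)$$

over $\Pi$. Averaging (2) now proves the claim for $j+1$. ∎

*Proof of Proposition 4.4.* Lemmas 5.4 and 5.6 give

$$[P_\ell-1]_\ell\le[f_\ell]_\ell+O(b^{2\ell}\eta)=O(b^{-3}).$$

By Lemma 5.2(c), this bounds the difference in acceptance probabilities for every algorithm that reads at most $s_\ell^2/b^{17}$ entries. ∎

## 6 DISCUSSION

How cheaply can pairwise independencies show that no faithful DAG exists? With correct answers, a gross violation can be found, and certified, with a linear number of tests. Once a small fraction of worst-case errors must be tolerated, no algorithm improves the exponent of the check proposed by Textor et al. (2015), whatever its running time.

The construction explains the difference. A correct marginal independence graph displays the neighborhoods of its sources, and the tester of Section 3 relies on them. The DAGs of Section 4 have only $o(n)$ nodes with children, so $o(n^2)$ errors suffice to erase those neighborhoods. The remaining dependencies look random to any algorithm that reads polynomially fewer than all of them.

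Our results count tests of marginal independence between two variables. They do not address sample sizes or conditional tests. The errors in Theorem 4.1 are adversarial, the constant $c$ is very small, and the theorem makes no claim about independent random errors. Determining the complexity under such errors, and closing the logarithmic gap between Theorems 3.2 and 3.5, remain open.
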